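# Eliciting Predictions for Decision Making Beyond Full Support

Claude

*Autonomous unpublished manuscript*

A decision maker who requests a forecast for each action can check only the forecast for the action it takes. Chen, Kash, Ruberry, and Shnayder showed that a decision market can be made strictly proper exactly when its decision rule has full support. For a single expert, their explicit condition on the rule is only necessary. We give one necessary and sufficient condition that covers every decision market in their model and every continuous single-expert rule. Call an action *tested* at a report if it is sure to receive positive probability. If each action is tested on an open set of reports, then strict properness is achievable if and only if there is no *trap*: a nonempty compact set of forecasts, each of which agrees on its tested actions with a mixture that includes other members. The characterization extends to every property of a forecast that determines the tested actions.

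We derive three consequences for a single expert. First, for a continuous utility over lotteries, the $\varepsilon$-optimal actions and their outcome distributions can be elicited for every $\varepsilon>0$, with no risk of taking another action, if and only if the utility is quasiconvex. Second, the sets of reports on which a strictly proper pair can exclude an action are exactly the subsets of graphs of continuous functions. Third, it is undecidable whether a continuous semialgebraic decision rule can be made strictly proper, even with two actions and four outcomes.

Additional Key Words and Phrases: Decision markets, decision rules, information elicitation, scoring rules, convex analysis

## 1. INTRODUCTION

A transit agency has money for either a tram line or a bus line, and it hires a consultant to forecast whether each would meet its ridership target. Only one line is built, so only one forecast is checked, and the report influences which one. Can the agency's way of turning forecasts into decisions be paired with payments that make honesty the consultant's only best option?

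Chen et al. [2014] answer this question for decision markets: every action must always have positive probability. For a single expert, they reduce the question to the existence of a strictly convex function whose subgradients vanish in prescribed places. They show that the reports at which some action is excluded must then be nowhere dense, but they do not determine which decision rules admit such a function.

This article answers the question for a class of procedures that includes their markets and all continuous single-expert rules. The criterion is geometric and depends only on which probabilities are zero. It also applies when the decision maker wants only part of the forecast, provided that part determines which actions are tested. This extension matters because it allows bad actions to be excluded on large sets of reports.

Section 2 reviews the known results and illustrates what they leave unsettled. Section 3 places markets and single experts in one model and defines traps. Section 4 proves the main result, Theorem 4.6: when each action is tested on an open set, traps are the only obstruction. Section 5 applies it to shortlists of near-optimal actions, to the sets on which an action can be excluded, and to undecidability.

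*Related Work.* Decision markets originate with Hanson [1999]. Othman and Sandholm [2010] identified their incentive problem and introduced quasi-strict properness, which asks for accuracy about the chosen action only. Chen and Kash [2011] and Chen et al. [2014] represent proper decision scoring rules by convex functions, and Frongillo and Kash [2021] extend such representations to affine scores and arbitrary properties. These results describe the scores once a suitable convex function is available. Our contribution is to determine when one exists. The inverse-probability formula we use to turn that function into payments is due to Chen et al.

Oesterheld and Conitzer [2020] show that a decision maker who always takes the action of highest expected utility can elicit only the expected utility of that action, and nothing further about its outcome distribution. Wang and Pfeiffer [2023] avoid randomization by using a proxy signal, and Hudson [2024] does so with competing experts who share a belief. We use neither extra signals nor competition.

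In mechanism design, Rahman [2011] characterizes implementability for arbitrary type spaces when the principal observes a correlated signal. His condition compares gains with detection probabilities along sequences of deviations, whereas a trap involves only exact imitation. Imitation by mixtures is the idea behind the independence conditions of Crémer and McLean [1988] and McAfee and Reny [1992]. As in the constructions of Crémer and McLean and of Lopomo et al. [2019], we use a large multiple of an existing penalty to confine the effect of a new contract.

For finitely many beliefs, our criterion resembles revealed-preference tests [Afriat 1967; Richter and Wong 2004; Quah and Tang 2026]. The difficulty lies in the continuum, where passing every finite test is not enough (Section 5.3). Our construction borrows two ideas from convex geometry: slicing near an extreme point, as in Choquet's lemma, and building a convex function from repeated slicing, as in renorming theory [Lancien 1993].

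## 2. FULL SUPPORT AND ITS EXCEPTIONS

Let $\mathcal A$ and $\Omega$ be finite sets of actions and outcomes, each with at least two elements. A *forecast* is a matrix $P\in\mathcal P=\Delta(\Omega)^{\mathcal A}$ whose row $P(a)$ is the outcome distribution under action $a$. We write $P:Q$ for the Frobenius inner product, $\pi_B P$ for the rows of $P$ indexed by $B\subseteq\mathcal A$, and $t_+=\max(t,0)$. Open and closed sets are understood relative to the space of forecasts.

A *decision rule* is a map $R:\mathcal P\to\Delta(\mathcal A)$. It has *full support* if $R(P,a)>0$ for all $P$ and $a$. A *decision scoring rule* pays the real amount $S(\sigma,a,P,\omega)$ for the report $P$ when action $a$ is drawn from the strategy $\sigma\in\Delta(\mathcal A)$ and outcome $\omega$ occurs. Experts are risk neutral and care only about their scores. The two notions of strict properness in the next statement are recalled in Section 3.1.

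**THEOREM 2.1 (CHEN ET AL. [2014], THEOREMS 4.1–4.4).**

(a) *A decision rule belongs to a strictly proper pair if and only if it has full support.*

(b) *A decision rule $R$ belongs to a pair that is strictly proper for an expert if and only if some strictly convex $G$ has subgradients $G^\star_P$ with $G^\star_P(a)=0$ whenever $R(P,a)=0$. In that case, the reports at which $R$ excludes an action form a nowhere dense set.*

The size of the exceptional set does not settle the single-expert question. Write a forecast for the transit agency as $(x,y)$, the success probabilities of the tram and the bus. Consider two continuous rules that have full support except at the four reports in Figure 1.

| Report | First rule | Second rule |
|---|---|---|
| $(0.1,\,0.4)$ | Bus | Tram |
| $(0.9,\,0.6)$ | Bus | Tram |
| $(0.6,\,0.1)$ | Tram | Bus |
| $(0.4,\,0.9)$ | Tram | Bus |

*Fig. 1. Two decision rules that act deterministically at the same four reports.*

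The first rule cannot be made strictly proper. Among the four beliefs, take one with the highest truthful expected score. Its checked coordinate is $0.4$ or $0.6$, a weighted average of the values $0.1$ and $0.9$ held by two of the others. One of those two therefore expects at least that highest score from copying the report.

This argument fails for the second rule. Our characterization shows that a general form of the argument is the only obstacle, and that the second rule can be made strictly proper.

## 3. PROTOCOLS, PROPERTIES, AND TRAPS

### 3.1. Protocols and Properness

A single expert knows which strategy will follow a report. A trader in a market does not, because later trades may change the decision. We cover both cases by allowing a set of strategies.

*Definition 3.1 (Protocol).* A *protocol* assigns to each report $P$ a nonempty set $\mathcal R(P)\subseteq\Delta(\mathcal A)$. The *tested set* at $P$ is
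$$A(P)=\{a:\sigma(a)>0\text{ for all }\sigma\in\mathcal R(P)\}.$$
Let $Z_a=\{P:a\notin A(P)\}$. The protocol is *open* if each $Z_a$ is closed.

*Definition 3.2 (Properness and Elicitation).* A decision scoring rule $S$ is *proper* for $\mathcal R$ if, for all beliefs $Q$ and reports $P$, the expected score
$$V(Q,P)=\sum_{a,\omega}\sigma(a)\,Q(a,\omega)\,S(\sigma,a,P,\omega)\tag{1}$$
is the same for every $\sigma\in\mathcal R(P)$ and satisfies $V(Q,P)\le V(Q,Q)$. A *property* is any function $\Gamma$ on $\mathcal P$. A proper rule *elicits* $\Gamma$ if the inequality is strict whenever $\Gamma(P)\ne\Gamma(Q)$. It is *strictly proper* if it elicits the identity.

A decision rule $R$ gives rise to two protocols.

- The *expert protocol* is $\mathcal R(P)=\{R(P)\}$. Strict properness here is strict properness for an expert [Chen et al. 2014, Definition 3.3]. This protocol is open whenever $R$ is continuous.
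- The *market protocol* is $\mathcal R(P)=\{R(P'):P'\in\mathcal P\}$. Strict properness here says that $(R,S)$ is a strictly proper pair [Chen et al. 2014, Definition 3.5]. This protocol is always open, since its tested set is constant.

We say that $\Gamma$ *determines the tested set* if $\Gamma(P)=\Gamma(Q)$ implies $A(P)=A(Q)$. The identity does so, as does any property through which the protocol depends on the report.

**LEMMA 3.3.** *Let $S$ be proper for a protocol, and put $G(Q)=V(Q,Q)$. Then $V(\cdot,P)$ is linear and depends only on the rows in $A(P)$. The function $G$ is convex and continuous, and it is strictly convex if $S$ is strictly proper.*

PROOF. Linearity is clear. If $a\notin A(P)$, evaluating (1) at a strategy with $\sigma(a)=0$ shows that changing row $a$ of $Q$ has no effect. Untested rows can be changed one at a time, which gives the first claim.

The function $G=\sup_P V(\cdot,P)$ is finite, convex, and lower semicontinuous. A finite convex function on a polytope is upper semicontinuous [Gale et al. 1968], so $G$ is continuous. Finally, let $\bar Q=\sum_i\lambda_iQ_i$ be a convex combination, with positive weights, of forecasts that are not all equal. Strict properness gives $G(\bar Q)=\sum_i\lambda_iV(Q_i,\bar Q)<\sum_i\lambda_iG(Q_i)$. □

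### 3.2. Traps

*Definition 3.4 (Imitation and Trap).* An *imitation of $P$ in $T\subseteq\mathcal P$* consists of finitely many *members* $Q_i\in T$ and weights $\lambda_i>0$ summing to one, such that
$$\sum_i\lambda_iQ_i(a)=P(a)\qquad\text{for all }a\in A(P).$$
A *$\Gamma$-trap* is a nonempty compact set $T$ such that every $P\in T$ has an imitation in $T$ with some member $Q_i$ satisfying $\Gamma(Q_i)\ne\Gamma(P)$. When $\Gamma$ is the identity, we simply say *trap*.

An imitation is a population of experts who could all report $P$ without the resulting outcome frequencies contradicting the report. The four forecasts in Figure 1 form a trap for the first rule.

We will repeatedly use the following standard facts. If $X$ is a nonempty compact subset of a Euclidean space, then $\operatorname{conv}X$ is compact, its extreme points lie in $X$, and each of its points is a convex combination of extreme points. If $P$ is an extreme point of $\operatorname{conv}T$ and $A(P)=\mathcal A$, then every member of every imitation of $P$ in $T$ equals $P$. Hence:
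$$\text{if $T$ is a trap, every extreme point of $\operatorname{conv}T$ has an untested action.}\tag{2}$$

## 4. CHARACTERIZING ELICITATION FOR DECISION MAKING

We first show that traps prevent elicitation. We then construct a convex function in their absence, and combine the two parts into the characterization.

### 4.1. Traps Prevent Elicitation

**THEOREM 4.1 (NECESSITY).** *Let $S$ be proper for any protocol. Every nonempty compact $T\subseteq\mathcal P$ contains a forecast $P$ that is an optimal report for every member of every imitation of $P$ in $T$. In particular, if $S$ elicits $\Gamma$, there is no $\Gamma$-trap.*

PROOF. By Lemma 3.3, $G$ attains its maximum on $T$ at some $P$. For any imitation of $P$ in $T$,
$$G(P)=V\Big(\sum_i\lambda_iQ_i,\,P\Big)=\sum_i\lambda_iV(Q_i,P)\le\sum_i\lambda_iG(Q_i)\le G(P).$$
Equality holds throughout, so $V(Q_i,P)=G(Q_i)$ for every $i$. □

### 4.2. Constructing a Convex Function

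In this subsection, fix a nonempty compact set $\mathcal X\subseteq\mathcal P$ and continuous functions $w_a:\mathcal X\to[0,1]$. Imitations and traps are taken within $\mathcal X$ and with respect to the tested sets
$$A(P)=\{a:w_a(P)>0\}.$$

A *potential* is a continuous function $H:\mathcal X\to[0,\infty)$, together with a continuous matrix-valued function $P\mapsto H^\star_P$, satisfying two conditions. First, its *gap* is nonnegative:
$$D_H(Q,P)=H(Q)-H(P)-H^\star_P:(Q-P)\ \ge\ 0\qquad\text{for all }P,Q\in\mathcal X.$$
Second, for some constant $c$,
$$|H^\star_P(a,\omega)|\le c\,w_a(P)\qquad\text{for all }P,a,\omega.\tag{3}$$
The gap will become the expected loss from misreporting, and (3) ensures that untested rows are never scored. The zero function is a potential, and positive multiples of potentials are potentials.

**LEMMA 4.2 (SUMMATION).** *For every nonempty family $\mathcal F$ of potentials, there is a potential $K$ with*
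$$\{K>0\}=\bigcup_{H\in\mathcal F}\{H>0\}\qquad\text{and}\qquad\{D_K>0\}=\bigcup_{H\in\mathcal F}\{D_H>0\}.$$

PROOF. These are unions of open sets in the second countable spaces $\mathcal X$ and $\mathcal X^2$. Some sequence $H_1,H_2,\dots$ in $\mathcal F$ therefore gives the same two unions. Choose $c_j>0$ large enough to bound $H_j$ and to serve in (3). Put $K=\sum_j2^{-j}H_j/c_j$ and $K^\star=\sum_j2^{-j}H_j^\star/c_j$. Both series converge uniformly, (3) holds with $c=1$, and $D_K=\sum_j2^{-j}D_{H_j}/c_j$. The terms of $K$ and $D_K$ are nonnegative, so the claim follows. □

The next lemma is the central step. It takes a bet that can be settled on the zero set of a potential and extends it to all reports, including those at which the actions it concerns are untested.

**LEMMA 4.3 (EXTENSION).** *Let $H$ be a potential with zero set $T$. Let $\ell(P)=L:P+b$, where the rows of $L$ outside $B\subseteq\mathcal A$ are zero. Suppose that $B\subseteq A(P)$ for every $P\in T$ with $\ell(P)\ge0$. Then there is a potential $K$ such that, for all $P,Q\in T$,*
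$$K(P)=\ell(P)_+^2\qquad\text{and}\qquad D_K(Q,P)\ge\big(\ell(Q)_+-\ell(P)_+\big)^2.$$

PROOF. If $K$ works for $t\ell$ with $t>0$, then $K/t^2$ works for $\ell$. We may thus assume that $\ell\le1$ on $\mathcal X$. The set
$$N=\{P\in\mathcal X:\ \ell(P)\ge0\text{ and }w_a(P)=0\text{ for some }a\in B\}$$
is compact and disjoint from $T$. After multiplying $H$ by a positive constant, we may assume that $H>1$ on $N$. Define
$$d=\ell-H,\qquad s=d_+,\qquad K=2H+s^2,\qquad K^\star_P=2\big(1-s(P)\big)H^\star_P+2s(P)L.$$
These functions are continuous, $K\ge0$, and $0\le s\le1$.

We first check (3). On the compact set $W=\{d\ge0\}$ we have $\ell\ge0$ and $H\le1$. So $W$ misses $N$, and $w_a>0$ on $W$ for all $a\in B$. Choose $\delta>0$ with $w_a\ge\delta$ on $W$ for these actions. Since $s$ vanishes off $W$, we have $s\le w_a/\delta$ on all of $\mathcal X$ for every $a\in B$. The other rows of $L$ are zero, so $K^\star$ satisfies (3).

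For the gap, substituting the definitions gives
$$D_K(Q,P)=2\big(1-s(P)\big)D_H(Q,P)+s(Q)^2-s(P)^2-2s(P)\big(d(Q)-d(P)\big).$$
The first term is nonnegative. Also $s(P)d(P)=s(P)^2$ and $s(P)d(Q)\le s(P)s(Q)$. Therefore
$$D_K(Q,P)\ge\big(s(Q)-s(P)\big)^2\qquad\text{for all }P,Q\in\mathcal X.$$
Thus $K$ is a potential. On $T$ we have $H=0$ and $s=\ell_+$, which gives both conclusions. □

A set that is not a trap offers a place for such a bet.

**LEMMA 4.4 (EXTREME FIBER).** *Suppose that $\Gamma$ determines the tested set and that the nonempty compact set $T$ is not a $\Gamma$-trap. Then there are $B\subseteq\mathcal A$ and an extreme point $e$ of $\operatorname{conv}(\pi_BT)$ such that, on the nonempty set*
$$F=\{Q\in T:\pi_BQ=e\},$$
*the property $\Gamma$ is constant and the tested set equals $B$.*

PROOF. Choose $P\in T$ such that all members of all its imitations in $T$ have the value $\Gamma(P)$. Let $B=A(P)$. Write $\pi_BP=\sum_i\lambda_ie_i$ as a convex combination, with positive weights, of extreme points of $\operatorname{conv}(\pi_BT)$, and take $e=e_1$. Any $Q\in F$, together with preimages in $T$ of the other $e_i$, forms an imitation of $P$. Hence $\Gamma(Q)=\Gamma(P)$, and so $A(Q)=B$. □

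**PROPOSITION 4.5 (CONSTRUCTION).** *There is a potential $G$ such that, for every property $\Gamma$ that determines the tested set and has no $\Gamma$-trap,*
$$D_G(Y,Y')>0\qquad\text{whenever }\Gamma(Y)\ne\Gamma(Y').$$

PROOF. Obtain $G$ by applying Lemma 4.2 to the family of all potentials. Fix $\Gamma$, $Y$, and $Y'$ as in the statement. It suffices to find one potential with a positive gap at $(Y,Y')$.

Let $\mathcal F_0$ be the family of potentials that vanish at both $Y$ and $Y'$. It contains the zero potential. Let $T$ be the set on which every member of $\mathcal F_0$ vanishes. By Lemma 4.2, $T$ is the zero set of a single potential. It is compact and contains $Y$ and $Y'$.

Since $T$ is not a $\Gamma$-trap, Lemma 4.4 supplies $B$, $e$, and $F$. The set
$$E=\{P\in T:B\not\subseteq A(P)\}\ \cup\ \big(\{Y,Y'\}\setminus F\big)$$
is a compact subset of $T$ disjoint from $F$, so $e\notin\pi_BE$. Because $e$ is extreme in $\operatorname{conv}(\pi_BT)$, it follows that $e\notin\operatorname{conv}(\pi_BE)$. Strict separation gives an affine function $\ell$ of the rows in $B$ that is positive on $F$ and negative on $E$. If $E$ is empty, take $\ell=1$.

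Every $P\in T$ with $\ell(P)\ge0$ lies outside $E$, so $B\subseteq A(P)$. Lemma 4.3 therefore applies and yields a potential $K$.

Suppose that neither $Y$ nor $Y'$ lies in $F$. Then $\ell$ is negative at both, so $K\in\mathcal F_0$, and $K$ vanishes on $T$. This is impossible, because $K=\ell^2>0$ on $F$. They cannot both lie in $F$ either, since $\Gamma$ is constant there. Hence $\ell$ is positive at one of them and negative at the other, and Lemma 4.3 gives $D_K(Y,Y')>0$. □

### 4.3. The Characterization

**THEOREM 4.6 (ELICITATION CHARACTERIZATION).** *Let $\mathcal R$ be an open protocol.*

(a) *A property $\Gamma$ that determines the tested set can be elicited if and only if there is no $\Gamma$-trap. In particular, a strictly proper decision scoring rule exists if and only if there is no trap.*

(b) *One proper rule $S^*$, whose expected score $V$ is continuous, elicits every elicitable property that determines the tested set.*

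(c) *For the expert protocol of a continuous decision rule $R$, the payments $S^*(R(P),a,P,\omega)$ can be taken to lie in $[0,1]$ and to be continuous in $P$.*

PROOF. Necessity in (a) is Theorem 4.1. For the rest, take $\mathcal X=\mathcal P$ and
$$w_a(P)=\min\{1,\operatorname{dist}(P,Z_a)\},\tag{4}$$
with $w_a=1$ if $Z_a$ is empty. By openness, these weights define the same tested sets as the protocol. Let $G$ be given by Proposition 4.5. Following Chen et al. [2014], set
$$S^*(\sigma,a,P,\omega)=G(P)-G^\star_P:P+\frac{G^\star_P(a,\omega)}{\sigma(a)},\tag{5}$$
where the fraction is read as zero if $\sigma(a)=0$.

If $\sigma\in\mathcal R(P)$ and $\sigma(a)=0$, then $w_a(P)=0$, so $G^\star_P(a)=0$ by (3). For every $\sigma\in\mathcal R(P)$, the expected score is therefore
$$V(Q,P)=G(P)+G^\star_P:(Q-P).$$
This is continuous and independent of $\sigma$, and $V(Q,Q)-V(Q,P)=D_G(Q,P)$. Proposition 4.5 now gives (a) and (b).

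For (c), use $w_a(P)=R(P,a)^2$ instead. At $\sigma=R(P)$, the fraction in (5) is continuous where $R(P,a)>0$, and its absolute value is at most $cR(P,a)$. It is thus continuous everywhere. The payments are then bounded, and a positive affine rescaling puts them in $[0,1]$. □

Theorem 2.1(a) is the special case in which the tested set is constant. If that set omits $a$, two forecasts differing only in row $a$ form a trap. If it is all of $\mathcal A$, then (2) rules out traps.

The theorem also settles the second rule in Figure 1. By (2), the convex hull of a trap would be spanned by some of the four listed reports. Each of these uniquely maximizes or minimizes its tested coordinate over the hull, so its imitations have no other members. There is no trap, and the rule can be made strictly proper.

The next corollary says that, for open protocols, accuracy about the tested actions imposes no condition beyond identifying those actions.

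**COROLLARY 4.7 (ACCURACY ON TESTED ACTIONS).** *If the property $P\mapsto A(P)$ can be elicited under an open protocol, then $S^*$ elicits $\Gamma_0(P)=\big(A(P),\pi_{A(P)}P\big)$.*

PROOF. Let $T$ be nonempty and compact. It is not an $A$-trap, so Lemma 4.4 gives $B$, $e$, and $F$. For $P\in F$, the projections to $B$ of the members of any imitation in $T$ average to the extreme point $e$. All members thus lie in $F$, where $\Gamma_0$ is constant. So $T$ is not a $\Gamma_0$-trap, and Theorem 4.6 applies. □

### 4.4. Restricted Beliefs and Protocols That Are Not Open

**COROLLARY 4.8 (RESTRICTED BELIEFS).** *Let a single expert's beliefs and reports be confined to a nonempty compact set $\mathcal X\subseteq\mathcal P$ on which $R$ is continuous. A property $\Gamma$ that determines the tested set can be elicited with bounded payments if and only if $\mathcal X$ contains no $\Gamma$-trap.*

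PROOF. With bounded payments, the linear functions $V(\cdot,P)$ are uniformly Lipschitz. So $G$ is continuous on $\mathcal X$, and the proof of Theorem 4.1 applies. For the converse, use Proposition 4.5 with $w_a=R(\cdot,a)^2$, and pay according to (5). □

When $\mathcal X$ is finite, this covers every decision rule, including deterministic ones.

For an arbitrary protocol on $\mathcal P$, let $A^\circ(P)=\{a:P\notin\overline{Z_a}\}$ be the set of actions tested throughout a neighborhood of $P$.

**THEOREM 4.9 (ARBITRARY PROTOCOLS).** *A protocol admits a strictly proper rule with continuous expected score if and only if there is no trap with respect to $A^\circ$. The continuity requirement can be dropped from this equivalence if*
$$\bigcap_{a\in B}\overline{Z_a}=\overline{\bigcap_{a\in B}Z_a}\qquad\text{for every nonempty }B\subseteq\mathcal A.\tag{6}$$

Condition (6) holds, for instance, when the sets $Z_a$ are nested or have pairwise disjoint closures. Appendix A.1 gives the proof.

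## 5. DECISION MAKING WITH A SINGLE EXPERT

Throughout this section we use the expert protocol.

### 5.1. Shortlists

The main objection to full support is that the decision maker must sometimes take an action it knows to be very bad. It would rather choose among the nearly best actions and receive accurate forecasts for all of those.

Let $u:\Delta(\Omega)\to\mathbb R$ be the decision maker's continuous utility over lotteries. It is *quasiconvex* if its sublevel sets are convex. For $\varepsilon>0$, define the *shortlist*
$$A_\varepsilon(P)=\{a:\ u(P(a))>\max_bu(P(b))-\varepsilon\}.$$
Let $R_\varepsilon(P,a)$ be proportional to $\big(u(P(a))-\max_bu(P(b))+\varepsilon\big)_+$. This rule is continuous, and its tested set is $A_\varepsilon$.

**THEOREM 5.1 (SHORTLIST CHARACTERIZATION).** *Let $u$ be continuous.*

(a) *If $u$ is quasiconvex, then for every $\varepsilon>0$ the rule $R_\varepsilon$ has a proper scoring rule, with continuous payments in $[0,1]$, under which every optimal report $P$ for a belief $Q$ satisfies*
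$$A_\varepsilon(P)=A_\varepsilon(Q)\qquad\text{and}\qquad P(a)=Q(a)\ \text{ for all }a\in A_\varepsilon(Q).$$

(b) *If $u$ is not quasiconvex, then for all sufficiently small $\varepsilon>0$, no decision rule and proper scoring rule guarantee that every optimal report for every belief $Q$ leads to an action in $A_\varepsilon(Q)$ with probability one.*

PROOF. (a) By Theorem 4.6 and Corollary 4.7, it suffices to show that no nonempty compact set $T$ is an $A_\varepsilon$-trap.

Put $T_0=T$ and $m=|\mathcal A|$. For $j=1,\dots,m$, let $v_j$ be the maximum of $u(Q(a))$ over $Q\in T_{j-1}$ and $a\notin\{a_1,\dots,a_{j-1}\}$, and let $a_j$ be an action attaining it. Put $X_j=\{Q(a_j):Q\in T_{j-1}\}$. A maximizer of $u$ on $X_j$ is a convex combination of extreme points of $\operatorname{conv}X_j$, and these lie in $X_j$. By quasiconvexity, one of them, say $p_j$, has $u(p_j)=v_j$. Define the nonempty compact set
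$$T_j=\{Q\in T_{j-1}:Q(a_j)=p_j\}.$$
Then $v_1\ge\dots\ge v_m$, and $T_m$ consists of one forecast $P$. Its shortlist is $\{a_1,\dots,a_k\}$, where $k$ is the last index with $v_k>v_1-\varepsilon$.

Consider an imitation of $P$ in $T$. If $j\le k$ and all members lie in $T_{j-1}$, then their rows $a_j$ lie in $X_j$ and average to the extreme point $p_j$. So all members lie in $T_j$. By induction they lie in $T_k$.

Every $Q\in T_k$ agrees with $P$ on $a_1,\dots,a_k$. If $k<m$, its other rows have utility at most $v_{k+1}\le v_1-\varepsilon$. Hence $A_\varepsilon(Q)=A_\varepsilon(P)$, and $T$ is not an $A_\varepsilon$-trap.

(b) There are lotteries $p_1,p_2$ and a lottery $p_0$ strictly between them with $u(p_0)-\max\{u(p_1),u(p_2)\}=2\eta>0$. By continuity, some lottery $r$ has $u(r)=u(p_0)-\eta$. Fix an action $a$, and for $i=0,1,2$ let $Q_i$ have $p_i$ in row $a$ and $r$ in every other row. For $\varepsilon\le\eta$,
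$$A_\varepsilon(Q_0)=\{a\},\qquad A_\varepsilon(Q_1)=A_\varepsilon(Q_2)=\mathcal A\setminus\{a\}.$$
Suppose the guarantee holds. Truthful reports are optimal, so $Q_0$ tests only $a$, while $Q_1$ and $Q_2$ do not test $a$. Thus $Q_0$ imitates each of $Q_1$ and $Q_2$, and a mixture of $Q_1$ and $Q_2$ imitates $Q_0$. By Theorem 4.1, one of these three forecasts is an optimal report for a belief whose shortlist is disjoint from its own. This contradicts the guarantee. □

For expected utility, part (a) contrasts with the impossibility result of Oesterheld and Conitzer [2020] for exactly optimal decisions. A forecast for one near-optimal action can already be obtained by perturbing the utility to a strictly convex function and applying Corollary 5.5 of Chen et al. [2014]. Theorem 5.1 obtains the exact shortlist and the forecast for every action on it.

It also covers preferences with no recommendation rule. Such a rule requires a convex function $g$ with $g(p)<g(q)$ whenever $u(p)<u(q)$ [Chen et al. 2014, Theorem 5.3]. Take a benefit–cost ratio $u(p)=(b\cdot p)/(c\cdot p)$, where $c$ is positive and $b,c,\mathbf 1$ are linearly independent. This utility is continuous and quasiconvex, and its level sets lie in nonparallel hyperplanes. On the relative interior of the simplex, $g$ would be continuous and hence a strictly increasing transformation of $u$. No such transformation of a continuous function with nonparallel linear level sets is convex [Reny 2013].

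### 5.2. Where Actions Can Be Excluded

We return to strict properness and replace the nowhere density in Theorem 2.1(b) by an exact description. Decision rules are not assumed to be continuous here.

**THEOREM 5.2 (EXCEPTIONAL SET CHARACTERIZATION).** *Let $\emptyset\ne B\subsetneq\mathcal A$ and $Z\subseteq\mathcal P$. Some pair that is strictly proper for an expert gives probability zero to $B$ throughout $Z$ if and only if*
$$Z\subseteq\{P:\ \pi_BP=f(\pi_{\mathcal A\setminus B}P)\}$$
*for a continuous function $f:\Delta(\Omega)^{\mathcal A\setminus B}\to\Delta(\Omega)^B$.*

PROOF. Given such a pair, $G$ is continuous and strictly convex by Lemma 3.3. For fixed rows $y$ outside $B$, let $f(y)$ be the unique choice of rows in $B$ that minimizes $G$. By continuity of $G$, the graph of $f$ is closed. Its range lies in a compact set, so $f$ is continuous. If $P\in Z$ and $Q$ agrees with $P$ outside $B$, then $G(P)=V(Q,P)\le G(Q)$. Thus $P$ lies on the graph.

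Conversely, give each action outside $B$ weight one, give each action in $B$ weight equal to the distance from the report to the graph, and normalize. This rule is continuous, so it suffices to exclude traps.

Given a nonempty compact $T$, let $F\subseteq T$ be the fiber over an extreme point of $\operatorname{conv}(\pi_{\mathcal A\setminus B}T)$. The actions outside $B$ are always tested, so every imitation in $T$ of a forecast in $F$ has all its members in $F$. If $F$ is a single point, $T$ is not a trap. Otherwise $\operatorname{conv}F$ has at least two extreme points, and at most one lies on the graph. An extreme point off the graph tests every action, so its imitations have no other members. Again $T$ is not a trap. □

By Fubini's theorem, the reports at which such a pair excludes any action have Lebesgue measure zero in $\mathcal P$. They can nevertheless have full Hausdorff dimension. For every uncountable compact metric space $K$ and every $d\ge1$, some continuous map $K\to\mathbb R^d$ has a graph of dimension $\dim_HK+d$ [Balka et al. 2016]. Rescale such a map into $\Delta(\Omega)^B$, with $B=\mathcal A\setminus\{a\}$. The resulting pair is strictly proper for an expert and takes $a$ with certainty on a set with the same dimension as $\mathcal P$.

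The proof also shows that openness cannot be deleted from Theorem 4.6. Let a rule exclude exactly $B$ on the graph of a *discontinuous* function and have full support elsewhere. The last paragraph of the proof shows that it has no trap. The first shows that it cannot be made strictly proper.

### 5.3. Finite Tests and Undecidability

Theorem 4.6 quantifies over all compact sets. We now show that finite sets do not suffice, and that no algorithm can replace the criterion.

Let $\mathcal A=\{1,2\}$, and let $\Sigma\subseteq\Delta(\Omega)$ be a compact set each of whose points is extreme in $\operatorname{conv}\Sigma$. Let $E\subseteq\Sigma$ be nonempty and compact, and let $f:E\to\Sigma$ be continuous, with $f(f(p))\ne p$ whenever this is defined. The compact sets
$$C_1=\{(p,f(p)):p\in E\},\qquad C_2=\{(f(p),p):p\in E\}$$
are disjoint. Define a continuous decision rule by
$$R_f(P,1)=\frac{\operatorname{dist}(P,C_2)}{\operatorname{dist}(P,C_1)+\operatorname{dist}(P,C_2)}.$$
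It takes action $i$ with certainty on $C_i$ and has full support elsewhere. Call $p$ *immortal* if $f^n(p)$ is defined for every $n$.

**LEMMA 5.3.** *The rule $R_f$ has a trap if and only if $f$ has an immortal point. If it has a finite trap, then $f$ has a periodic point.*

PROOF. Suppose $f$ has an immortal point, and let $\Lambda\subseteq E$ be the set of subsequential limits of its iterates. This set is nonempty and compact. Passing to a convergent subsequence of predecessors shows that each $p\in\Lambda$ equals $f(q)$ for some $q\in\Lambda$. Then $(p,f(p))\in C_1$ is imitated by the different forecast $(f(q),q)\in C_2$, and symmetrically. Hence $\{(p,f(p)),(f(p),p):p\in\Lambda\}$ is a trap.

Conversely, let $T$ be a trap. By (2), all extreme points of $\operatorname{conv}T$ lie in $T'=T\cap(C_1\cup C_2)$. Let $E'\subseteq E$ be the nonempty set of tested rows of forecasts in $T'$.

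Take $p\in E'$. By symmetry, suppose that $P=(p,f(p))\in T'$. This forecast has an imitation in $T$ with a member other than $P$. Expanding each member into extreme points gives an imitation in $T'$ that still has a member $Q\ne P$. The first rows of its members lie in $\Sigma$ and average to $p$, so they all equal $p$. Thus $Q\notin C_1$, and $Q=(f(q),q)$ with $q\in E'$ and $f(q)=p$.

We have shown that $E'\subseteq f(E')$. The domains of the iterates $f^n$ are therefore nonempty. They are compact and nested, so their intersection contains an immortal point. If $T$ is finite, then $E'\subseteq f(E')$ forces $f$ to permute $E'$, which gives a periodic point. □

With three outcomes, let $E=\Sigma$ be a circle in the simplex and let $f$ be an irrational rotation. By Corollary 4.8, $R_f$ can be made strictly proper on every finite set of beliefs. By Theorem 4.1, it cannot be made strictly proper on $\mathcal P$.

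**THEOREM 5.4 (UNDECIDABILITY).** *Fix two actions and four outcomes. No algorithm can decide, from a first-order formula over the real field with rational coefficients defining a continuous decision rule, whether that rule belongs to a pair that is strictly proper for an expert.*

Appendix A.2 proves this by letting $f$ simulate a Turing machine.

## 6. CONCLUSION

For open protocols, strict properness is achievable exactly when there is no trap, and the same criterion governs every property that determines the tested set. In a market the criterion reduces to full support. For a single expert it allows a decision maker with a continuous quasiconvex utility to learn the consequences of all its near-optimal actions while taking only those actions. Two questions remain.

*Strength of Incentives.* The construction is an existence proof. It gives bounded payments for continuous single-expert rules, but no explicit lower bound on the loss from misreporting. For shortlists, it would be useful to know how that loss must shrink with $\varepsilon$.

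*Discontinuous Rules.* Theorem 4.9 does not settle strict properness when (6) fails and the expected score is allowed to be discontinuous. We also have not characterized the elicitable properties of protocols that are not open, which include nonconstant deterministic single-expert rules on $\mathcal P$.

## APPENDIXES

### A.1. Proof of Theorem 4.9

**THEOREM 4.9.** *A protocol admits a strictly proper rule with continuous expected score if and only if there is no trap with respect to $A^\circ$. The continuity requirement can be dropped from this equivalence if (6) holds.*

PROOF. Suppose there is no such trap. The weights (4) define the tested sets $A^\circ$, and $w_a$ vanishes on $Z_a$. Proposition 4.5 and formula (5) give a strictly proper rule with continuous expected score, exactly as in Theorem 4.6.

Conversely, let $S$ be strictly proper, and suppose that $V$ is continuous or that (6) holds. We claim that
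$$G(P)\le G(Q)\qquad\text{whenever $Q$ agrees with $P$ on $A^\circ(P)$.}\tag{7}$$
Put $B=\mathcal A\setminus A^\circ(P)$, which we may assume is nonempty.

If $V$ is continuous, then for each $a\in B$ we can approach $P$ from within $Z_a$ and conclude that $V(\cdot,P)$ does not depend on row $a$. Thus $G(P)=V(Q,P)\le G(Q)$.

If (6) holds, choose $P_n\to P$ in $\bigcap_{a\in B}Z_a$. Let $Q_n$ agree with $Q$ on $B$ and with $P_n$ elsewhere. Then $Q_n\to Q$ and $G(P_n)=V(Q_n,P_n)\le G(Q_n)$. Continuity of $G$ gives (7).

Now let $P$ maximize $G$ on a nonempty compact set $T$. Take an imitation of $P$ in $T$ with respect to $A^\circ$, with mean $\bar Q$. By (7),
$$G(P)\le G(\bar Q)\le\sum_i\lambda_iG(Q_i)\le G(P).$$
Strict convexity forces $Q_i=\bar Q$ for every $i$. Both $P$ and $\bar Q$ minimize the strictly convex function $G$ on the convex set of forecasts that agree with $P$ on $A^\circ(P)$. Hence $\bar Q=P$, and $T$ is not a trap. □

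### A.2. Proof of Theorem 5.4

**THEOREM 5.4.** *Fix two actions and four outcomes. No algorithm can decide, from a first-order formula over the real field with rational coefficients defining a continuous decision rule, whether that rule belongs to a pair that is strictly proper for an expert.*

PROOF. Hooper [1966] proved that it is undecidable whether a Turing machine has a configuration, with an arbitrary infinite tape, from which it never halts. We use the standard encoding of machines by piecewise affine maps, which Blondel et al. [2001] also combine with Hooper's theorem.

Take a machine with at least one instruction. Add a step counter modulo three to its state, which does not affect Hooper's question. Number the states by integers and the tape symbols $0,\dots,k-1$.

The contractions $g_c(t)=(2c+t)/(2k)$ map $[0,1]$ onto disjoint closed subintervals. Define the *address* of $t\in[0,1]$ recursively. If $t=g_c(t')$ with $t'\in[0,1]$, the address is $c$ followed by the address of $t'$. If there is no such $c$, it is empty. Every infinite word is the address of some point.

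A triple $(q,x,y)$ with $x,y\in[0,1]$ encodes a configuration in state $q$. The address of $y$ gives the tape from the head rightward, and the address of $x$ gives the remaining tape leftward. Finite addresses are padded with zeros. For an instruction that reads $c$ in state $q$, writes $c'$, and enters $q'$, define
$$
\begin{aligned}
f\big(q,\,x,\,g_c(y)\big)&=\big(q',\,g_{c'}(x),\,y\big)&&\text{if the head moves right,}\\
f\big(q,\,g_b(x),\,g_c(y)\big)&=\big(q',\,x,\,g_b(g_{c'}(y))\big)&&\text{for each symbol $b$, if it moves left.}
\end{aligned}
$$
The domain is a nonempty finite union of disjoint closed rectangles, and $f$ is affine on each with rational coefficients. The counter ensures that $f(f(z))\ne z$.

Wherever $f$ is defined, it performs one machine step on the encoded configuration. Conversely, if both addresses are infinite and the machine can take a step, then $f$ is defined and the new addresses are infinite. So $f$ has an immortal point exactly when the machine has a nonhalting configuration.

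Send $(q,x,y)$ to $\big(2q+x,\ y,\ (2q+x)^2+y^2\big)$, and then into the four-outcome simplex by an injective rational affine map. This embeds the squares as a compact set $\Sigma$ on a paraboloid, so every point of $\Sigma$ is extreme in $\operatorname{conv}\Sigma$. Transfer $f$ to $\Sigma$.

The sets $C_1$ and $C_2$, the distances to them, and hence $R_f$ have first-order definitions computable from the machine. By Lemma 5.3 and Theorem 4.6, $R_f$ can be made strictly proper for an expert exactly when the machine halts from every configuration. □
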